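# Activity timing can raise the mean-field epidemic threshold of an undirected network exactly when the network has a negative mode

Claude

*Autonomous unpublished manuscript*

## Abstract

Alexandersen et al. recently derived an epidemic threshold and a dominant mode for protein spreading driven by steady neuronal activity. Real activity is rhythmic, and metabolic imaging records only its time average. We ask whether timing alone can suppress spreading when the mean activity of every node is fixed. We study linearized, continuous-time, mean-field susceptible–infected–susceptible dynamics with uniform clearance on a connected, undirected, weighted network, with self-connections allowed. If the connectivity matrix is positive semidefinite, no rhythm outperforms steady activity, and slowing a rhythm never raises the threshold. Otherwise, protective rhythms exist at every period. We bound the effect of timing sharply in both directions, using the period and two eigenvalues. If $z$ is the period multiplied by the clearance rate, the reproduction number changes by a factor between $1-z^2/24$ and $1+z^2/12$, whatever the waveform, amplitude or network size. When there are no self-connections and nodes can be silenced completely, the best threshold grows like $e^{z/\chi_c}/z$ at long periods, where $\chi_c$ is the circular chromatic number. Finally, we bound how far timing can displace the dominant mode, and show that this displacement can be large while the threshold barely moves.

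## 1 Introduction

Tau pathology moves between connected neurons, and firing increases its release and transfer [1]. Alexandersen et al. [2] model this by multiplying the outgoing connections of each node by an activity-dependent factor. They assume that disease-free activity settles at a fixed point, as does a subsequent study of nonlinear feedback [3]. The epidemic threshold and the early spatial pattern are then given by the Perron eigenvalue and eigenvector of a single matrix.

Brain activity does not settle in this way. It forms oscillations and travelling waves [4], and extracellular tau follows the sleep–wake cycle [5]. Glucose imaging, the proxy for activity in [2], averages over time as well as over neurons. Two brains with identical connectomes and identical scans could therefore differ in *when* their regions transmit. Can such a difference protect against spreading, and by how much?

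Earlier work points in both directions. Alternating or intermittent quarantine can suppress epidemics [6,7]. On the other hand, when the instantaneous transmission matrix is symmetric, slower variation can only increase the mean-field growth rate [8,9]. This implies an inequality conjectured for temporal networks by Speidel et al. [10]. Modulation at the source breaks that symmetry, and the nonsymmetric case is left open in [9]. For general cooperative systems there are expansions at very short and very long periods [11]. There is also a lower bound on growth in terms of geometric time averages [12], which loses a node's outgoing connections if that node falls silent for part of the cycle.

Here, we treat all waveforms, amplitudes and periods together, for the mean-field model on an undirected network with uniform clearance. We show that timing can raise the threshold if and only if the connectivity matrix has a negative eigenvalue. The most negative eigenvalue limits the size of the effect, through a bound that is attained at every period on a family of networks. The main step is to give each node a new clock, read from its own pathology level. In these clocks, the reproduction number is bounded below by a positive-definite interaction energy between points on a circle.

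## 2 Results

Section 2.1 defines the threshold under rhythmic activity. Section 2.2 identifies the networks that timing can protect, and Sec. 2.3 bounds the size of the effect. Section 2.4 describes the best achievable protection, and Sec. 2.5 turns to the dominant mode. All proofs are in Sec. 4.

### 2.1 A rhythm-dependent epidemic threshold

Throughout, $W$ is a symmetric, nonnegative, irreducible $N\times N$ matrix with $N\ge2$. Diagonal entries, which represent connections within a region, are allowed unless we say otherwise.

A *rhythm* is a diagonal matrix $A(s)$ whose entries $A_j(s)\ge0$ are bounded, measurable and $1$-periodic, with means $\bar A_j>0$. When the rhythm is played with period $T$, small infection probabilities obey

$$
\dot p(t)=\beta\,WA(t/T)\,p(t)-\zeta\,p(t), \tag{1}
$$

where $\beta$ is the transmission rate and $\zeta>0$ is the clearance rate. This is the continuous-time form of the linearized infection dynamics of [2], in which $A_j=1+\delta p_j^A$ and $p_j^A$ is the probability that node $j$ is active.

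Put $z=\zeta T$, and let $U(b)$ be the propagator of $x'=bWA(s)x$ over $0\le s\le1$. The epidemic threshold $\beta_c$ solves $\rho(U(\beta_cT))=e^z$, where $\rho$ is the spectral radius. Steady activity with the same means has threshold $\bar\beta_c=\zeta/\lambda_0$, where $\lambda_0=\rho(W\bar A)$. We study

$$
\mathcal R(z)=\bar\beta_c/\beta_c . \tag{2}
$$

This is the factor by which timing multiplies the basic reproduction number, defined for periodic systems as in [13]. It tends to $1$ as $z\to0$. We call a rhythm *protective* if $\mathcal R<1$.

The averaged network is described by the symmetric matrix

$$
S=\lambda_0^{-1}\bar A^{1/2}W\bar A^{1/2},
$$

with eigenvalues $1>\sigma_1\ge\dots\ge\sigma_{\min}\ge-1$ and positive unit Perron vector $q$. The dominant mode of [2] is $r_0=\bar A^{-1/2}q$. Since $S$ and $W$ are congruent, they have the same number of negative eigenvalues.

### 2.2 Timing can protect exactly when the network has a negative mode

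**Theorem 1.**

1. *If $W$ is positive semidefinite, then $\mathcal R(z)$ is nondecreasing in $z$ for every rhythm. In particular, $\mathcal R\ge1$.*
2. *Otherwise, for every $\bar A$ and every $z>0$, there are protective rhythms with mean $\bar A$ and arbitrarily small amplitude.*

The second part is perturbative. If $v$ is a unit eigenvector of $S$ with eigenvalue $\sigma\ne1$, the rhythm $A_j(s)=\bar A_j\,[1+\eta\,(v_j/q_j)\cos2\pi s]$ gives

$$
\mathcal R=1+\frac{\eta^2}{2}\,\frac{\sigma(1-\sigma)z^2}{(1-\sigma)^2z^2+4\pi^2}+O(\eta^3). \tag{3}
$$

As $z\to\infty$, the second fraction tends to $\sigma/(1-\sigma)$, the coefficient in the static expansion of [2]. The substance of the theorem is its first part. If weak sinusoidal modulation cannot protect a network, then neither can strong pulses, travelling waves or any other schedule.

The first part extends to irregular activity, and it yields a matrix inequality.

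**Corollary.**

(a) *Let $W$ be positive semidefinite. Let $A(\cdot)$ be a stationary ergodic process with mean $\bar A$ and diagonal entries in a compact subinterval of $(0,\infty)$. Then the almost sure growth exponent of Eq. (1) is nondecreasing in $T$ and is at least $\beta\lambda_0-\zeta$.*

(b) *Let $v_1,\dots,v_n\in\mathbb R^d$ have pairwise nonnegative inner products. Then*

$$
\frac1b\log\rho\big(e^{b\,v_nv_n^\top}\cdots e^{b\,v_1v_1^\top}\big) \tag{4}
$$

*is nondecreasing in $b>0$ and is at least $\rho\big(\sum_jv_jv_j^\top\big)$.*

### 2.3 Sharp spectral limits on the effect of timing

A network without self-connections has trace zero, so it always has a negative mode. For such networks the question is quantitative. Define

$$
B(z)=\frac z2\coth\frac z2,\qquad L_h(z)=\frac{hB(z/h)-B(z)}{h-1},\qquad \sigma_+=\max(\sigma_1,0).
$$

**Theorem 2.** *Let $h>1$ be any real number with $\sigma_{\min}\ge-1/(h-1)$. For every rhythm and every $z>0$,*

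$$
L_h(z)\le\mathcal R(z)\le1+\sigma_+\big(B(z)-1\big), \tag{5}
$$

*and consequently*

$$
1-\frac{z^2}{12h}\le\mathcal R(z)\le1+\frac{\sigma_+z^2}{12}. \tag{6}
$$

*Both bounds in Eq. (5) are sharp at every $z$, in the following senses.*

- *If $h$ is an integer and the network has a proper $h$-colouring, the lower bound is attained by letting the colour classes transmit in turn.*
- *For every $\sigma\in[0,1]$, there is a sequence of networks and rhythms with $\sigma_+\to\sigma$ and $\mathcal R\to1+\sigma(B(z)-1)$.*

When $\sigma_{\min}<0$, the largest admissible $h$ is $1+1/|\sigma_{\min}|$, the ratio in Hoffman's bound on the chromatic number [14]. The value $h=2$ is always admissible. It gives

$$
\frac{z/2}{\sinh(z/2)}\le\mathcal R(z)\le\frac{z/2}{\tanh(z/2)}
$$

on every network, and every bipartite network attains the lower bound.

**Multiscale networks.** Suppose that each region contains $M\ge2$ neurons with a common mean activity. Let $W$ be $Q\otimes\mathbf 1\mathbf 1^\top/M$ with its diagonal deleted, where the regional connectivity matrix $Q$ is positive semidefinite. Then $h=M$ is admissible, and so

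$$
\mathcal R\ge1-\frac{z^2}{12M}.
$$

This holds even if every neuron follows its own schedule.

### 2.4 The best protection is governed by repulsion between phases

Assume now that $W$ has zero diagonal. Let $\mathcal R_*(z)$ be the infimum of $\mathcal R(z)$ over all rhythms with mean $\bar A$. For real $x$, with fractional part $\{x\}$, put

$$
C_z(x)=\frac{z\cosh\big(z(x-\frac12)\big)}{2\sinh(z/2)},\qquad c_z(x)=C_z(\{x\}). \tag{7}
$$

Assign each node a phase $\theta_j\in\mathbb R/\mathbb Z$, and let $d_{ij}\in[0,\frac12]$ be the circular distance between $\theta_i$ and $\theta_j$. Let $S_z(\theta)$ be the matrix with entries $S_{ij}c_z(\theta_i-\theta_j)=S_{ij}C_z(d_{ij})$. These entries decrease as neighbours move apart in phase. The circular chromatic number $\chi_c$ [15] is defined by

$$
1/\chi_c=\max_\theta\ \min_{W_{ij}>0}d_{ij}.
$$

Finally, put $w_{ij}=q_iS_{ij}q_j$. These weights sum to one, and $w_{\min}$ denotes the smallest positive weight.

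**Theorem 3.** *If $W$ has zero diagonal, then for every $z>0$,*

$$
\min_\theta q^\top S_z(\theta)q\ \le\ \mathcal R_*(z)\ \le\ \min_\theta\rho\big(S_z(\theta)\big), \tag{8}
$$

$$
2w_{\min}\,C_z(1/\chi_c)\ \le\ \mathcal R_*(z)\ \le\ C_z(1/\chi_c). \tag{9}
$$

*For fixed $W$ and $\bar A$, it follows that $\mathcal R_*(z)=\Theta(ze^{-z/\chi_c})$ as $z\to\infty$. As $z\to0$,*

$$
\mathcal R_*(z)=1+\frac{z^2}{2}\min_\theta\sum_{i,j}w_{ij}\Big(d_{ij}^2-d_{ij}+\frac16\Big)+O(z^4). \tag{10}
$$

The upper bounds come from rhythms in which each node transmits once per cycle, while its neighbours are silent. Thus no more elaborate rhythm improves the leading correction at short periods or the exponential rate at long periods. That rate depends only on which connections exist, and not on their weights or on the mean activity.

### 2.5 Timing can redirect the dominant mode while barely moving the threshold

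At threshold, Eq. (1) has a positive periodic solution $p(t)$, unique up to scale. It plays the role of $r_0$ under rhythmic activity.

**Theorem 4.** *For every rhythm and at every time $t$,*

$$
\operatorname{Var}_j\Big(\log\frac{p_j(t)}{r_{0,j}}\Big)\le\frac{2z^2}{1-\sigma_1}, \tag{11}
$$

*where node $j$ has weight $q_j^2$. The bound is sharp up to an absolute constant. On the unweighted path with $\bar A=I$, a travelling wave gives $\mathcal R=(z/2)/\sinh(z/2)$ and, after scaling $p$,*

$$
\Big|\log\frac{p_j(t)}{r_{0,j}}-\frac{zj}{6}\Big|\le z\qquad(j=1,\dots,N).
$$

When $z\ll1\ll zN$, this wave changes the threshold by a fraction of only about $z^2/24$. It nevertheless moves the early pathology from the middle of the path to one end.

## 3 Discussion

### 3.1 Positive semidefiniteness replaces symmetry of the instantaneous dynamics

Parts of Theorem 1 follow from earlier work in three special cases. For positive semidefinite $W$, the map $A\mapsto\rho(WA)$ is convex [16,17], which gives $\mathcal R\ge1$ for infinitely slow positive rhythms. The two-matrix inequality of Cohen, Friedland, Kato and Kelly [18] gives $\mathcal R\ge1$ for rhythms with two phases. If $W=V^\top V$ with $V$ entrywise nonnegative, the dynamics reduce to the symmetric cooperative matrices $VA(s)V^\top$, to which [8,9] apply.

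From five nodes onward, a nonnegative positive semidefinite matrix need not have such a factorization [19]. Theorem 1 shows that none is needed and identifies the exact condition. Conversely, it contains the monotonicity in [8], because adding a multiple of the identity makes any symmetric cooperative matrix a nonnegative combination of the matrices $e_ie_i^\top$ and $(e_i+e_j)(e_i+e_j)^\top$. Part (b) of the Corollary is an inequality of Golden–Thompson type for any number of factors. Under its sign hypothesis, it needs none of the complex matrix powers that appear in the general multivariate inequality [20].

For schedules with one turn per node, the case $h=2$ of Theorem 2 is closely related to Varga's theorem on orderings of Gauss–Seidel iteration [21]. The circular chromatic number is also known to govern the fastest schedules in which neighbours take turns [22,23]. Theorems 2 and 3 allow arbitrary overlapping rhythms. The lower bound in Theorem 2 uses the linear programming method for energy minimization, in the form developed by Cohn and Kumar [24].

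### 3.2 Time averages determine the threshold more reliably than the mode

Equation (6) supports the use of averaged activity in [2], with an error bound that needs no assumption on amplitude or spectral gap. As an illustration, take $\zeta$ from the roughly 23-day half-life of tau in the human central nervous system [25]. Any rhythm with a period of at most one day then changes the threshold by less than $0.01\%$. Doubling the threshold through timing alone requires $\sinh(z/2)\ge z$, and hence a period longer than six half-lives. Within this model, fast stimulation can shift the threshold appreciably only by changing mean transmission or clearance. The corresponding guarantee for the mode requires $z^2\ll1-\sigma_1$.

The results also show that the diagonal of a regional connectome matters. Setting it to zero always creates protective rhythms. Yet most connections into a cortical area arise within that area [26]. If the within-region weights make $W$ diagonally dominant, then $W$ is positive semidefinite and these rhythms cease to be protective.

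### 3.3 Methodological Considerations

Our results concern the linear mean-field equation (1). They do not cover the threshold of the finite stochastic process, or the discrete update of [2] at a finite step size. The proofs use both the symmetry of $W$ and a clearance rate that is constant across nodes and time. The latter assumption excludes, for example, changes in clearance during sleep.

We treat the rhythm as prescribed, without asking which neuronal dynamics generate it. The extremal rhythms switch transmission off completely between turns, which is a limiting case of the coupling $1+\delta p_j^A$. At a fixed $\delta$, Eqs. (5), (6) and (11) and the lower bounds of Theorem 3 still hold, but we do not claim that they are sharp.

### 3.4 Future Directions

We have not determined $\mathcal R_*(z)$ exactly for a general network at intermediate periods, nor the best rhythm under an amplitude constraint. Empirically, Theorem 4 suggests testing whether the direction of slow activity waves helps to explain spatial patterns of tau that averaged activity misses.

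### 3.5 Conclusion

In the mean-field model on an undirected network, timing can protect against spreading exactly when the network has a negative mode. Its effect on the threshold is at most quadratic in the period for fast rhythms. Substantial protection therefore requires rhythms that are slow on the timescale of clearance.

## 4 Methods

### 4.1 The threshold operator

The Peano–Baker series writes $U(b)=I+bW\bar A+\cdots$ as an entire power series with nonnegative matrix coefficients. For $b>0$, the matrix $U(b)$ is therefore primitive. Its Perron root is simple and analytic in $b$, has positive derivative, and increases from $1$ to $\infty$. Hence $\beta_c$ is well defined, and at threshold Eq. (1) has a positive periodic solution $p$, unique up to scale.

By the implicit function theorem, $\mathcal R$ and the normalized solution depend analytically on $z$, and on any parameter that enters $A$ affinely. Since $\rho(U(b))=1+b\lambda_0+O(b^2)$, we have $\mathcal R\to1$ as $z\to0$.

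Put $m_j=A_j/\bar A_j$, and let $\mu_j=m_j(s)\,ds$, a probability measure on $[0,1)$. Because $\beta_cT\lambda_0=z/\mathcal R$, the $1$-periodic function $\phi(s)=\bar A^{1/2}p(Ts)$ satisfies

$$
\phi'=-z\phi+\frac z{\mathcal R}\,S\operatorname{diag}(m)\,\phi. \tag{12}
$$

Solving for the periodic solution gives $K_z\phi=\mathcal R\phi$ at every $s$, where

$$
(K_zf)_i(s)=\sum_jS_{ij}\int E_z(\{s-t\})f_j(t)\,d\mu_j(t),\qquad E_z(x)=\frac{ze^{-zx}}{1-e^{-z}}. \tag{13}
$$

We use the inner product $\langle f,g\rangle=\sum_j\int f_jg_j\,d\mu_j$. Up to reflection of time, the adjoint of $K_z$ is the same operator for the rhythm $A(-s)$. It therefore has a continuous, strictly positive eigenfunction $\psi$. Pairing with $\phi$ shows that its eigenvalue is also $\mathcal R$. We normalize $\langle\psi,\phi\rangle=1$.

### 4.2 Retiming and folding

For a function $F$ of $(i,s,j,t)$, write

$$
[\![F]\!]=\sum_{i,j}S_{ij}\iint F\,d\mu_i(s)\,d\mu_j(t).
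$$

Inside these brackets, functions with index $i$ are evaluated at $s$, and those with index $j$ at $t$. The brackets preserve inequalities because $S_{ij}\ge0$.

**Lemma 1.** *Let $g_j$ and $u_j$ be bounded real measurable functions on $[0,1)$. For $y>0$, put $f_j^\pm(s)=g_j(s)e^{\pm y(u_j(s)-s)}$. Then*

$$
\langle f^-,K_yf^+\rangle=[\![\,g_ig_j\,C_y(X)\,]\!],\qquad X=u_i(s)-u_j(t)+\mathbf 1_{s<t}. \tag{14}
$$

*Proof.* Since $\{s-t\}=s-t+\mathbf 1_{s<t}$, the left side equals $[\![g_ig_jE_y(X)]\!]$. Exchanging $(i,s)$ with $(j,t)$ replaces $X$ by $1-X$, outside the null set $s=t$. Average the two expressions, using the symmetry of $S$ and $E_y(x)+E_y(1-x)=2C_y(x)$. ∎

The Fourier coefficients of $E_z$ on $[0,1]$ are $z/(z+2\pi\mathrm ik)$. Hence

$$
c_z(x)=\sum_{k\in\mathbb Z}\frac{z^2}{z^2+4\pi^2k^2}\,e^{2\pi\mathrm ikx},\qquad c_z(0)=B(z). \tag{15}
$$

For any $1$-periodic function $P$ with an absolutely convergent Fourier series, termwise integration gives

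$$
[\![\,g_ig_j\,P(u_i-u_j)\,]\!]=\sum_k\hat P(k)\,v_k^*Sv_k,\qquad (v_k)_j=\int g_je^{-2\pi\mathrm iku_j}\,d\mu_j. \tag{16}
$$

The variable $X$ need not lie in $[0,1]$. However, $|\{x\}-\frac12|\le|x-\frac12|$, so $C_z\ge c_z$ on the whole real line. Folding $X$ onto the circle can therefore only lower the kernel.

Apply Lemma 1 with $y=z$, $g_j=q_j$ and the clocks

$$
u_j(s)=s+\frac1z\log\frac{\phi_j(s)}{q_j}. \tag{17}
$$

Then $f^+=\phi$ and $f^-_j=q_j^2/\phi_j$, a test function of the kind used by Friedland and Karlin [27]. Since $\langle f^-,\phi\rangle=1$, we obtain

$$
\mathcal R=[\![\,q_iq_j\,C_z(X)\,]\!]\ \ge\ [\![\,q_iq_j\,c_z(u_i-u_j)\,]\!]. \tag{18}
$$

### 4.3 Monotonicity in the period

**Proof of Theorem 1, part 1.** Differentiating $K_z\phi=\mathcal R\phi$ in $z$ and pairing with $\psi$ gives $\mathcal R'(z)=\langle\psi,(\partial_zK_z)\phi\rangle$. Fix $z$, and this time apply Lemma 1 with

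$$
g_j=\sqrt{\phi_j\psi_j},\qquad u_j(s)=s+\frac1{2z}\log\frac{\phi_j(s)}{\psi_j(s)}.
$$

At $y=z$ we have $f^+=\phi$ and $f^-=\psi$. Differentiate Eq. (14) in $y$ at $y=z$, holding $g$ and $u$ fixed. With $\omega_j(s)=u_j(s)-s$, the derivatives of $f^\pm$ contribute

$$
\langle\psi,K_z(\omega\phi)\rangle-\langle\omega\psi,K_z\phi\rangle=\mathcal R\langle\psi,\omega\phi\rangle-\mathcal R\langle\omega\psi,\phi\rangle=0.
$$

Therefore

$$
\mathcal R'(z)=[\![\,g_ig_j\,D(X)\,]\!],\qquad D(x)=\partial_zC_z(x). \tag{19}
$$

We claim that folding also lowers $D$. By Eq. (15), the continuous periodic function $D(\{x\})$ has the summable Fourier coefficients

$$
D_k=\frac{8\pi^2k^2z}{(z^2+4\pi^2k^2)^2}\ge0.
$$

In particular, $D(0)=D(1)>0$ and $D(\{x\})\le D(0)$. With $r=|x-\frac12|$, Eq. (7) gives

$$
D(x)=C_z(x)\Big(\frac1z-\frac12\coth\frac z2+r\tanh zr\Big).
$$

Both factors increase with $r$, and both are positive at $r=\frac12$. Thus $D(x)\ge D(0)$ for $x\notin[0,1]$, and so $D(x)\ge D(\{x\})$ for all real $x$.

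Since $g\ge0$, Eqs. (19) and (16) now give

$$
\mathcal R'(z)\ge\sum_kD_k\,v_k^*Sv_k,
$$

which is nonnegative when $S$ is positive semidefinite. Together with $\mathcal R(0+)=1$, this proves the assertion. ∎

**Proof of Theorem 1, part 2.** Take the rhythm in Eq. (3), and normalize $\int_0^1q^\top\phi\,ds=1$, so that $\phi=q+\eta\phi^{(1)}+O(\eta^2)$. Multiplying Eq. (12) by $q^\top$ and integrating over a period gives

$$
\mathcal R=1+\eta\int_0^1\cos(2\pi s)\,v^\top\phi(s)\,ds.
$$

Hence $\mathcal R=1+O(\eta^2)$. The terms of order $\eta$ in Eq. (12) then show that $Y=v^\top\phi^{(1)}$ solves

$$
Y'=-z(1-\sigma)Y+z\sigma\cos2\pi s.
$$

The periodic solution is $Y=\operatorname{Re}\big[z\sigma e^{2\pi\mathrm is}/(z(1-\sigma)+2\pi\mathrm i)\big]$, and substitution gives Eq. (3). If $W$ is not positive semidefinite, choose $\sigma<0$ and a small $\eta\ne0$. ∎

**Proof of the Corollary.** We have $b^{-1}\log\rho(U(b))=\lambda_0\mathcal R(z)$, where $z=\log\rho(U(b))$ increases with $b$. For positive semidefinite $W$, this function of $b$ is therefore nondecreasing and at least $\lambda_0$.

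(a) Let $U_n(b)$ be the propagator of $x'=bWA(s)x$ over $[0,n]$. The exponent $\Lambda(b)=\lim n^{-1}\log\|U_n(b)\|$ exists and is almost surely constant [28]. Propagators over unit intervals have entries bounded above and below by positive constants. Factoring out the first and last intervals shows that all entries of $U_n(b)$ are comparable, uniformly in $n\ge2$. We may therefore replace the norm by $\rho$.

Now regard $A|_{[0,n]}$ as one period of a rhythm. Then $(nb)^{-1}\log\rho(U_n(b))$ is nondecreasing in $b$ and is at least $\rho\big(Wn^{-1}\int_0^nA\big)$, which tends to $\lambda_0$. Hence $\Lambda(b)/b$ is nondecreasing and at least $\lambda_0$. The growth exponent of Eq. (1) is $\Lambda(\beta T)/T-\zeta$, which proves (a).

(b) Let $V$ have columns $v_j$, and put $W=V^\top V$. Mutually orthogonal subfamilies can be treated separately, and a single vector is trivial. We may thus assume that $W$ is irreducible and $n\ge2$. Take $A_j=n\mathbf 1_{[(j-1)/n,\,j/n)}$. Then $\lambda_0=\rho(VV^\top)$, and $U(b)$ is the ordered product of the matrices $e^{bWe_je_j^\top}$.

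For a suitable multiple $Z_j$ of $v_je_j^\top$,

$$
e^{bWe_je_j^\top}=I+V^\top Z_j,\qquad e^{bv_jv_j^\top}=I+Z_jV^\top .
$$

By induction, the two ordered products equal $I+V^\top Z$ and $I+ZV^\top$ for a common matrix $Z$. They have the same eigenvalues other than $1$. Since $\rho(U(b))>1$, they have the same spectral radius. ∎

### 4.4 A positive-definite minorant

The next function is the Graham–Vaaler majorant of $e^{-a|x|}$ [29,30] minus a multiple of the Fejér kernel. We verify the required properties directly, with the convention $\hat H(\xi)=\int H(x)e^{-2\pi\mathrm ix\xi}dx$.

**Lemma 2.** *For each $a>0$ there is a continuous function $H(x)=O(x^{-2})$ on $\mathbb R$ such that*

$$
H(x)\le e^{-a|x|},\qquad \hat H\ge0,\qquad \operatorname{supp}\hat H\subseteq[-1,1],\qquad \hat H(0)-H(0)=\coth\frac a2-1.
$$

*Proof.* The function $B$ is even, with $B(0)=1$, $B''(0)=\frac16$ and

$$
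2B'(w)=\frac{\sinh w-w}{\cosh w-1},\qquad 2B'''(w)=\frac{3\sinh w-w\cosh w-2w}{(\cosh w-1)^2}.
$$

The last numerator has nonpositive Taylor coefficients. Hence $B''$ decreases in $|w|$, and $B''\le\frac16$. Put $\kappa=2B'(a)\le a/3$, and define

$$
G(x)=\sum_{k\ge1}e^{-ak}\Big(\frac1{(x-k)^2}-\frac a{x-k}\Big),\qquad H(x)=\frac{\sin^2\pi x}{\pi^2}\Big(G(x)+G(-x)+\frac{1-\kappa}{x^2}\Big).
$$

The function $H$ is even and entire, and $H(0)=1-\kappa$.

*The pointwise bound.* Let $J(w)=w/(e^w-1)=B(w)-w/2$. Expansion in geometric series gives

$$
G(x)=\int_0^\infty J(a+w)e^{xw}dw\quad(x<1),\qquad \int_{\mathbb R}J(a+w)e^{xw}dw=\frac{\pi^2e^{-ax}}{\sin^2\pi x}\quad(0<x<1).
$$

Subtracting, we obtain

$$
G(x)-\frac{\pi^2e^{-ax}}{\sin^2\pi x}=-\int_0^\infty J(a-w)e^{-xw}dw.
$$

This holds for $0<x<1$, and by analytic continuation for $\operatorname{Re}x>0$. Adding the Laplace integrals for $G(-x)$ and $(1-\kappa)/x^2$ gives, for $x>0$,

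$$
H(x)-e^{-ax}=\frac{\sin^2\pi x}{\pi^2}\int_0^\infty\big[B(a+w)-B(a-w)-\kappa w\big]e^{-xw}dw.
$$

The bracket and its first derivative vanish at $w=0$. Its second derivative is $B''(a+w)-B''(a-w)\le0$. The bracket is therefore nonpositive, so $H(x)\le e^{-a|x|}$. Since $B'$ is bounded, the bracket is $O(w)$, so $H(x)=O(x^{-2})$.

*The Fourier transform.* The functions $\sin^2(\pi x)/(\pi x)^2$ and $\sin^2(\pi x)/(\pi^2x)$ have transforms supported in $[-1,1]$. There they equal $1-|\xi|$ and $\operatorname{sgn}(\xi)/(2\pi\mathrm i)$, respectively. The series defining $H$ is an $L^2$-convergent sum of their translates. Summing the transforms gives, for $|\xi|\le1$ and $\varphi=2\pi(1-|\xi|)$,

$$
2\pi\hat H(\xi)=\frac{\varphi\sinh a-a\sin\varphi}{\cosh a-\cos\varphi}-\kappa\varphi=\frac{a(\varphi-\sin\varphi)-\kappa\varphi(1-\cos\varphi)}{\cosh a-\cos\varphi}.
$$

Since $\kappa\le a/3$, this is nonnegative provided that $\varphi\ge3\sin\varphi/(2+\cos\varphi)$. That inequality holds because the difference vanishes at $0$ and has derivative $(1-\cos\varphi)^2/(2+\cos\varphi)^2$. Finally, setting $\varphi=2\pi$ gives $\hat H(0)=\coth(a/2)-\kappa$. ∎

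### 4.5 The spectral bounds

**The lower bound in Eq. (5).** Take $H$ from Lemma 2 with $a=z/h$, and put

$$
P(x)=\frac z2\sum_{n\in\mathbb Z}H\big(h(x+n)\big)\ \le\ \frac z2\sum_{n\in\mathbb Z}e^{-z|x+n|}=c_z(x).
$$

Then $P$ is a trigonometric polynomial with coefficients $\hat P(k)=\frac z{2h}\hat H(k/h)\ge0$. Apply Eqs. (18) and (16) with $g=q$. Here $v_0=q$ and $\|v_k\|\le1$, so $v_k^*Sv_k\ge-1/(h-1)$. Hence

$$
\mathcal R\ge\hat P(0)-\frac1{h-1}\sum_{k\ne0}\hat P(k)=\frac{h\hat P(0)-P(0)}{h-1}.
$$

We have $h\hat P(0)=\frac z2\hat H(0)$. Bounding the terms with $n\neq0$ gives $P(0)\le\frac z2\big(H(0)+\coth\frac z2-1\big)$. By Lemma 2,

$$
\mathcal R\ge\frac z{2(h-1)}\Big(\coth\frac z{2h}-\coth\frac z2\Big)=L_h(z).
$$

**The upper bound in Eq. (5).** By replacing $A$ with $A+\epsilon I$ and letting $\epsilon\to0$, we may assume that the $A_j$ are bounded away from zero. Let $\nu(s)=\sum_jq_j^2m_j(s)$, which has mean one. In the new time $\int_0^s\nu$, the rhythm $A/\nu$ has the same means and the same propagator $U(b)$, and hence the same $\mathcal R$. We may therefore assume that $\nu\equiv1$.

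Normalize $\langle\phi,\phi\rangle=1$. Apply Eqs. (14) and (16) with $g=\phi$ and $u_j(s)=s$, so that $X\in[0,1)$. Using $S\preceq\sigma_+I+(1-\sigma_+)qq^\top$, we get

$$
\mathcal R=\sum_k\hat c_z(k)\,v_k^*Sv_k\le\sigma_+\sum_k\hat c_z(k)\|v_k\|^2+(1-\sigma_+)\sum_k\hat c_z(k)|q^\top v_k|^2.
$$

Cauchy–Schwarz gives $\|v_k\|\le1$, so the first sum on the right is at most $B(z)$. The numbers $q^\top v_k$ are the Fourier coefficients of $F=\sum_jq_jm_j\phi_j$, and $F^2\le\nu\sum_jm_j\phi_j^2$. Since $\hat c_z(k)\le1$, Parseval's identity bounds the second sum by $1$. This proves the upper bound.

**Equation (6).** The function $r(z)=1+z^2/12-B(z)$ is convex, with $r(0)=r'(0)=0$. Hence $r\ge0$ and $h\,r(z/h)\le r(z)$. Substituting these inequalities into Eq. (5) gives Eq. (6).

**The multiscale bound.** Let $\tau$ be the largest diagonal entry of the positive semidefinite matrix $\bar A^{1/2}(Q\otimes\mathbf 1\mathbf 1^\top/M)\bar A^{1/2}$. Deleting the diagonal gives $\lambda_0S\succeq-\tau I$. The principal block of the corresponding region gives $\lambda_0\ge(M-1)\tau$. Thus $h=M$ is admissible.

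### 4.6 Rhythms in which neighbours take turns

Let $W$ have zero diagonal, and choose phases with $d_{ij}\ge\ell>0$ on every edge. Let $A_j$ equal $\bar A_j/\ell$ on the open arc of length $\ell$ centred at $\theta_j$, and zero elsewhere.

No neighbour of $j$ transmits during this arc, so $\phi_j(\theta_j+\alpha)=e^{-z\alpha}\phi_j(\theta_j)$ for $|\alpha|<\ell/2$. For a neighbour $i$, we have $\{\theta_i-\theta_j-\alpha\}=\{\theta_i-\theta_j\}-\alpha$. The integrand in Eq. (13) at $s=\theta_i$ is therefore constant on the arc, and

$$
\mathcal R\,\phi_i(\theta_i)=\sum_jS_{ij}E_z(\{\theta_i-\theta_j\})\,\phi_j(\theta_j). \tag{20}
$$

Thus $\mathcal R$ and $(\phi_j(\theta_j))_j$ are the Perron root and vector of the irreducible matrix in Eq. (20).

**Sharpness of the lower bound in Theorem 2.** Take a proper colouring with colours $0,\dots,h-1$, and let $q^{(c)}$ be $q$ restricted to colour $c$. The unit vectors $y_k=\sum_ce^{2\pi\mathrm ikc/h}q^{(c)}$ satisfy

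$$
\sum_{k=0}^{h-1}y_k^*Sy_k=h\sum_cq^{(c)\top}Sq^{(c)}=0.
$$

The term $k=0$ equals $1$, and each other term is at least $-1/(h-1)$. Equality must hold in each, so $Sy_k=-y_k/(h-1)$ for $k\ne0$. Inverting the discrete Fourier transform gives $Sq^{(c)}=(q-q^{(c)})/(h-1)$, the familiar equality case of Hoffman's bound.

Give colour $c$ the phase $c/h$, and take $\ell=1/h$. Then $q$ is an eigenvector of the matrix in Eq. (20), and summing a geometric series gives

$$
\mathcal R=\frac1{h-1}\sum_{k=1}^{h-1}E_z(k/h)=L_h(z).
$$

**Sharpness of the upper bound in Theorem 2.** Let $\Gamma$ be the adjacency matrix of the $N$-cycle. Take $\bar A=I$, $\theta_j=j/N$, $\ell=1/N$ and

$$
W=\frac\sigma2\,\Gamma+\frac{1-\sigma}{N-1}(\mathbf 1\mathbf 1^\top-I).
$$

Then $\sigma_1=\sigma\cos(2\pi/N)-(1-\sigma)/(N-1)\to\sigma$. The matrix in Eq. (20) is circulant, so $\mathcal R$ is its row sum:

$$
\mathcal R=\sigma C_z(1/N)+(1-\sigma)L_N(z)\longrightarrow\sigma B(z)+1-\sigma .
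$$

This completes the proof of Theorem 2. ∎

**Proof of Theorem 3.** Draw $s_j\sim\mu_j$ independently, and set $\theta_j=u_j(s_j)$ modulo $1$, with the clocks of Eq. (17). Because $S$ has zero diagonal, the right side of Eq. (18) is the expectation of $q^\top S_z(\theta)q$. This proves the lower bound in Eq. (8).

The symmetric part of the matrix in Eq. (20) is $S_z(\theta)$. Taking the Rayleigh quotient of the Perron vector shows that the corresponding rhythm has $\mathcal R\le\rho(S_z(\theta))$. Thus $\mathcal R_*\le\rho(S_z(\theta))$ for distinct phases, and by continuity for all phases.

Every phase assignment has an edge with $d_{ij}\le1/\chi_c$. That edge contributes at least $2w_{\min}C_z(1/\chi_c)$ to $q^\top S_z(\theta)q$. An assignment attaining $1/\chi_c$ has $S_z(\theta)\le C_z(1/\chi_c)S$ entrywise. These two facts prove Eq. (9), and Eq. (7) then gives the behaviour as $z\to\infty$.

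Finally, $C_z(d)=1+\frac{z^2}2(d^2-d+\frac16)+O(z^4)$, uniformly for $d\in[0,\frac12]$. The top eigenvalue of $S$ is simple, so first-order perturbation theory gives $\rho(S_z(\theta))=q^\top S_z(\theta)q+O(z^4)$, uniformly in $\theta$. Equation (10) follows from Eq. (8). ∎

### 4.7 The dominant mode

**Proof of Theorem 4.** By shifting the rhythm, we may take $t=0$. With the clocks of Eq. (17), put

$$
f_j=\log\frac{p_j(0)}{r_{0,j}}=z\,u_j(0).
$$

Equation (12) gives $\phi_j'\ge-z\phi_j$. Each $u_j$ is therefore nondecreasing, and it increases by exactly $1$ over a period. It follows that

$$
|u_i(0)-u_j(0)|\le|X-\tfrac12|+\tfrac32.
$$

The functional $\mathbb E=[\![q_iq_j\,\cdot\,]\!]$ is an expectation. By Eqs. (18) and (5), $\mathbb E\,C_z(X)=\mathcal R\le B(z)$, that is,

$$
\mathbb E\cosh\big(z(X-\tfrac12)\big)\le\cosh(z/2).
$$

The function $y\mapsto\cosh(z\sqrt y)$ is convex and increasing, so Jensen's inequality gives $\mathbb E(X-\frac12)^2\le\frac14$. Minkowski's inequality then gives $\sum_{i,j}w_{ij}(f_i-f_j)^2\le4z^2$. Writing $qf$ for the entrywise product,

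$$
\frac12\sum_{i,j}w_{ij}(f_i-f_j)^2=(qf)^\top(I-S)(qf)\ge(1-\sigma_1)\operatorname{Var}(f).
$$

This proves Eq. (11).

On the path, take $\theta_j=j/3$ and $\ell=1/3$. Since

$$
E_z(\tfrac13)e^{-z/6}=E_z(\tfrac23)e^{z/6}=E_z(\tfrac12),
$$

the vector $q_je^{zj/6}$ solves Eq. (20) with $\mathcal R=E_z(\frac12)=(z/2)/\sinh(z/2)$. Periodicity and $\phi_j'\ge-z\phi_j$ imply that $\log\phi_j$ varies by at most $z$ over time. This gives the stated profile.

For the path, $q_j\propto\sin(\pi j/(N+1))$ and $1-\sigma_1=\Theta(N^{-2})$. Under the weights $q_j^2$, the index $j$ has variance $\Theta(N^2)$. Both sides of Eq. (11) are therefore $\Theta(z^2N^2)$ as $N\to\infty$, uniformly in $z$. ∎
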